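# Polynomial-Factor NP-Hardness of Covering and Packing Partially Ordered Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of vertices in a directed graph $G=(V,E)$ is *closed* if no edge enters it. The problem of *covering partially ordered items* (CPO) asks for the fewest closed sets of size at most $k$ whose union is $V$. The *rule caching problem* (RCP) asks for one such set of maximum profit.

Our main result is that, for some constant $\delta>0$, both problems are NP-hard to approximate within $|V|^{\delta}$. Under $\mathrm{P}\ne\mathrm{NP}$, the earlier lower bounds were $3/2$ for CPO and exact hardness for RCP. Our exponent is small, and does not reach the $1-\varepsilon$ known for RCP under the Small Set Expansion Hypothesis.

The same reduction gives polynomial-factor NP-hardness for densest $k$-subhypergraph, for its covering variant, and for maximum balanced biclique. It also shows that densest $k$-subgraph and minimum bisection have no PTAS unless $\mathrm{P}=\mathrm{NP}$. The main tool is a probabilistically checkable proof of polynomial length whose honest proofs have constant degree along an expanding family of lines.

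## 1 Introduction

In many storage and scheduling tasks, an item can be used only together with all the items it depends on. Doron-Arad, Kortsarz, Naor, Schieber and Shachnai [4] study two such problems. In both, the input contains a directed graph $G=(V,E)$ and a capacity $k\in\mathbb N$. A set $S\subseteq V$ is *closed* if $(u,v)\in E$ and $v\in S$ imply $u\in S$.

- In CPO, the vertices have sizes. The goal is to cover $V$ by the fewest closed sets, each of total size at most $k$. This models the distribution of a hierarchical database over servers.
- In RCP, the vertices have profits. The goal is a most profitable closed set of at most $k$ vertices. This models the choice of forwarding rules for the cache of a switch.

On out-trees, CPO is distance-constrained vehicle routing, and constant-factor approximations are known [4,5,16]. For general graphs, the strongest lower bound in [4] is the factor $3/2$ inherited from out-trees. The authors expect CPO to be hard to approximate in general, and leave this open.

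They also show that RCP is equivalent to *densest $k$-subhypergraph* (D$k$SH), where we choose $k$ vertices of a hypergraph to maximize the weight of the hyperedges inside them. They ask for hardness results for the *covering variant* of D$k$SH, where we seek the fewest sets of at most $k$ vertices such that each hyperedge lies inside one of them.

D$k$SH belongs to a group of problems with a global cardinality constraint, together with densest $k$-subgraph, minimum bisection and maximum balanced biclique. The known lower bounds for this group need strong assumptions.

- Feige [6] assumed that random 3SAT is hard to refute.
- Khot [13] assumed that NP has no randomized subexponential algorithms. He ruled out a PTAS for the three graph problems and obtained a polynomial factor for balanced biclique.
- Further bounds follow from exponential-time assumptions [9,14].
- The Small Set Expansion Hypothesis (SSEH), with $\mathrm{NP}\not\subseteq\mathrm{BPP}$, gives the factor $n^{1-\varepsilon}$ for balanced biclique [15]. This is the source of the bound for RCP in [4].

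To the best of our knowledge, even a PTAS had not been excluded for any problem in this group under $\mathrm{P}\neq\mathrm{NP}$.

### 1.1 Our results

All our reductions are deterministic and run in polynomial time.

**Theorem 1.1.** *There is a constant $\delta>0$ such that CPO and RCP are NP-hard to approximate within $|V|^\delta$. This holds even if every vertex is a source or a sink, all sizes are $1$, and all profits are in $\{0,1\}$.*

The proof passes through hypergraphs, and answers the question of [4] on the covering variant when hyperedges may be large.

**Theorem 1.2.** *For every constant $C\geq1$, D$k$SH and its covering variant are NP-hard to approximate within $n^C$ on hypergraphs with $n$ vertices and $n^{O(C)}$ hyperedges.*

We also obtain Khot's conclusions for the three graph problems from $\mathrm{P}\ne\mathrm{NP}$ alone.

**Theorem 1.3.** *There is a constant $\delta>0$ such that, on unweighted $n$-vertex graphs, it is NP-hard to approximate maximum balanced biclique within $n^\delta$, and densest $k$-subgraph and minimum bisection within $1+\delta$.*

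**Techniques:** The natural reduction from a probabilistically checkable proof (PCP) creates a vertex for each possible value of each proof symbol, and a hyperedge for each accepting view. It fails because a solution may buy all values of some symbols and no value of the others.

Khot [13] overcomes this with proofs that have constant degree along lines, where a random line samples every set accurately. Polynomials of constant degree carry little information, so his proofs have subexponential length. We obtain the same two properties at polynomial length.

Our lines come from the coset complexes of Kaufman and Oppenheim [12]. Dinur, Liu and Zhang [3] studied the codes of functions that have low degree on these lines, and proved local testability. We reprove the special case we need by their local-correction method.

The key step is that, even at degree one, this code has dimension at least a fixed power of its length (Lemma 2.6). The codewords are determinants in which a move along a line is a row operation on all rows but at most one. They were suggested by the determinantal formulas for level-one conformal blocks, although we use nothing from that theory. Together with a telescoping sum over a cyclic group, a device familiar from [8], they give a short verifier for 3-coloring. The PCP theorem is not used.

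The passage to hypergraphs follows Khot's Fourier-analytic approach, and uses the rank-one test of Austrin and Khot [2]. To get hardness of covering we randomize the honest solution, in the spirit of Feige and Kilian [7]. We amplify the gap by expander walks [1].

**Organization:** Section 2 presents the code and Section 3 the verifier. Section 4 derives a constant gap for D$k$SH. Section 5 proves Theorems 1.1 and 1.2, and Section 6 lists open problems. Theorem 1.3 is proved in Appendix A.

## 2 A Code on Expanding Lines

In Sections 2–4, $q=2^e$ is a sufficiently large constant, $\mathbb F=\mathbb F_q$, and $\lambda=q^{-1/2}$. In estimates involving $q$, the notation $O(\cdot)$ hides absolute constants, and $o(1)$ tends to $0$ as $q\to\infty$, uniformly in all other parameters. We write $\mu(A)$ for the density of a set $A$. Norms and inner products use the uniform probability measure.

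### 2.1 The Construction

Let $\ell\ge1$, $m=6\ell+1$ and $K=\mathbb F_{q^m}$. Choose $\theta_1,\dots,\theta_4\in K$ of degree $m$ over $\mathbb F$, with distinct minimal polynomials. In the ring $R=K^4$, the element $\theta=(\theta_1,\dots,\theta_4)$ is a unit. By the Chinese remainder theorem, $\mathbb F[\theta]=R$. Let
$$X=\mathrm{SL}_3(R)=\mathrm{SL}_3(K)^4,$$
and write its elements as $x=(x_1,x_2,x_3,x_4)$. For $z\in\mathbb F$, define
$$u_1(z)=I+zE_{12},\qquad u_2(z)=I+zE_{23},\qquad u_3(z)=I+z\theta E_{31},$$
where $E_{ij}$ are the matrix units.

The *$i$-line* through $x$ is $\{u_i(z)x: z\in\mathbb F\}$, parametrized by $z$. The *$\{i,j\}$-plane* through $x$ is the coset $\langle u_i(\mathbb F),u_j(\mathbb F)\rangle x$. Right multiplication by any element of $X$ preserves lines, their parametrizations, and planes.

**Lemma 2.1.**

*(a) The elements $u_i(z)$ generate $X$.*

*(b) Let $i\neq j$. The elements of an $\{i,j\}$-plane can be identified with the pairs (point, non-vertical line through it) in $\mathbb F^2$. Under this identification, the $i$-lines are the points, and the $j$-lines are the non-vertical lines with affine parametrizations.*

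*Proof.* (a) Let $S_{ij}$ be the additive group of all $a\in R$ such that $I+aE_{ij}$ is generated. Taking commutators gives $S_{ij}S_{jl}\subseteq S_{il}$ for distinct $i,j,l$. Hence $S_{12},S_{23},S_{13}\supseteq\mathbb F$ and $S_{21},S_{32},S_{31}\supseteq\mathbb F\theta$.

If $a\in S_{12}$, then $a\in S_{13}$, and so $a\theta\in S_{12}$. Thus $S_{12}=\mathbb F[\theta]=R$. Every $S_{ij}$ contains a unit, so the same inclusions give $S_{ij}=R$ for all $i\ne j$. Elementary matrices generate $\mathrm{SL}_3(K)^4$.

(b) Write the two subgroups as $I+zA$ and $I+zB$, ordered so that $AB\ne0$ and $A^2=B^2=BA=0$. They generate the $q^3$ matrices $I+aA+bB+cAB$. In the coordinates $(a,b,c)$, the two kinds of lines are
$$(a+z,\;b,\;c+zb)\qquad\text{and}\qquad(a,\;b+z,\;c).$$
To make the second kind into points, map $(a,b,c)$ to the point $(a,c)$ and the slope $b$. To make the first kind into points, map it to the point $(b,c-ab)$ and the slope $-a$. ∎

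Let $\mathcal C_d$ be the space of functions $X\to\mathbb F$ that are constant on every 1-line and every 2-line, and have degree at most $d$ on every 3-line. This space is invariant under right multiplication, and $\mathcal C_d\cdot\mathcal C_{d'}\subseteq\mathcal C_{d+d'}$.

### 2.2 Analysis

Let $\Pi_i$, $\Pi_{ij}$ and $\Pi$ be the orthogonal projections that average a real function on $X$ over $i$-lines, over $\{i,j\}$-planes, and over $X$, respectively. The next lemma is a form of the expansion proved in [12].

**Lemma 2.2.** *For $\{i,j,l\}=\{1,2,3\}$, we have $\|\Pi_i\Pi_j-\Pi_{ij}\|\le\lambda$ and $\|\Pi_i\Pi_{jl}-\Pi\|=O(\lambda)$.*

*Proof.* Let $\varphi$ have mean zero on $\mathbb F^2$. Take two independent points on a random non-vertical line. They coincide with probability $1/q$. Otherwise they form a uniform pair with different first coordinates, and the expected product of their $\varphi$-values is at most $0$. So the mean square of the line averages of $\varphi$ is at most $\|\varphi\|^2/q$. With Lemma 2.1(b), this gives the first bound.

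For $\varphi:X\to\mathbb R$, put $D_i(\varphi)=\|\varphi-\Pi_i\varphi\|$ and $D=D_1+D_2+D_3$. Let $\psi=\varphi-\Pi_{ij}\varphi$. The first bound gives $\|\Pi_i\Pi_j\varphi-\Pi_{ij}\varphi\|\le\lambda\|\psi\|$. Therefore $\|\psi\|\le D(\varphi)+\lambda\|\psi\|$, and
$$\|\Pi_i\Pi_j\varphi-\Pi_j\Pi_i\varphi\|\le2\lambda\|\psi\|\le4\lambda D(\varphi).$$
Consequently, applying $\Pi_j$ makes $D_j$ zero and increases each other $D_i$ by at most $4\lambda D(\varphi)$. For $M=\Pi_i\Pi_j\Pi_l$, it follows that $D(M\varphi)\le O(\lambda)D(\varphi)$. Also, $\|M\varphi-\varphi\|\le D(\varphi)$.

Hence $M^t\varphi$ converges to a function with $D=0$. By Lemma 2.1(a) the limit is constant, so it equals $\Pi\varphi$. Thus
$$\|M\varphi-\Pi\varphi\|\le\sum_{t\ge1}D(M^t\varphi)\le O(\lambda)\|\varphi\|.$$
Since $\|M-\Pi_i\Pi_{jl}\|\le\lambda$, the second bound follows. ∎

**Lemma 2.3.** *A nonzero function in $\mathcal C_{10}$ is nonzero on at least half of $X$.*

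*Proof.* Its support $A$ is a union of $\{1,2\}$-planes, and fills at least a $1-10/q$ fraction of every 3-line it meets. By Lemma 2.2,
$$(1-10/q)\,\mu(A)\le\langle 1_A,\Pi_3\Pi_{12}1_A\rangle\le\mu(A)^2+O(\lambda)\mu(A).\qquad∎$$

We turn to local testability. Put $d_1=d_2=0$ and $d_3=4$. A function is *$i$-good* if it has degree at most $d_i$ on each $i$-line. Distances between functions are relative Hamming distances.

**Lemma 2.4.** *Suppose $f:X\to\mathbb F$ is 1-good, 2-good, and at distance $\eta$ from a 3-good function. Then $f$ is at distance $O(\eta)$ from $\mathcal C_4$.*

We first treat a single plane.

**Claim 2.5.** *On an $\{i,j\}$-plane, let $f$ be $i$-good and $f'$ be $j$-good, at distance $\eta$ from each other. Then there is a function $g$ on the plane, both $i$-good and $j$-good, with the following property. The fraction of $i$-lines on which $g\ne f$, plus the fraction of $j$-lines on which $g\neq f'$, is at most $c\eta$, where $c=400$.*

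*Proof.* We may assume that $\eta<1/200$ and $d_i=0$. Put $d=d_j$. By Lemma 2.1(b), $f$ is a function on $\mathbb F^2$, and $f'$ assigns a polynomial of degree at most $d$ to each non-vertical line.

There are two slopes on each of which $f$ and $f'$ have distance at most $2\eta$. Call the lines of these slopes rows and columns. The row and column polynomials disagree on at most a $4\eta$ fraction of the points. Choose $d+1$ columns on each of which this fraction is at most $8\eta$. Interpolate their polynomials to a polynomial $g$ of degree at most $d$ along rows and along columns.

The polynomial $g$ equals the row polynomial on all but a $40\eta$ fraction of the rows. So it is within $42\eta$ of $f$ and within $43\eta$ of $f'$. Its total degree is at most $8$, so it equals $f'$ on all but an $86\eta$ fraction of the lines.

These lines have more than $8$ different slopes. If the total degree of $g$ exceeded $d$, its leading form would vanish in all these directions, which is impossible. Thus $g$ is as required. ∎

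*Proof (of Lemma 2.4).* We may assume that $\eta$ is below a small absolute constant. Throughout, $\{i,j,l\}=\{1,2,3\}$.

We maintain functions $g_1,g_2,g_3$ such that $g_i$ is $j$-good and $l$-good. Let $V_i$ be the union of the $i$-lines on which $g_j\not\equiv g_l$, and let $\varepsilon=\sum_i\mu(V_i)$. Initially $g_3=f$. We obtain $g_1$ and $g_2$ by applying Claim 2.5, plane by plane, to $f$ and the nearby 3-good function. At this point $\varepsilon\le2c\eta$.

The *load* of a $\{j,l\}$-plane is the sum of the densities of $V_j$ and $V_l$ in it. The plane is *heavy* if its load exceeds $1/50$.

Suppose $g_j$ and $g_l$ have distance at most $1/(100c)$ on some heavy $\{j,l\}$-plane. By Claim 2.5, we can replace $g_i$ on this plane so that its load becomes at most $1/100$. This decreases $\varepsilon$ by at least $1/100$ times the measure of the plane. We repeat the step as long as possible. In total, we change $g_3$ on a set of density at most $200c\eta$.

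It remains to show that $\varepsilon=0$ at the end, since then $g_1=g_2=g_3\in\mathcal C_4$. Assume that $\varepsilon>0$.

On at least half of each line of $V_i$ we have $g_j(x)\ne g_l(x)$. At such a point $g_i$ differs from one of them, so $x\in V_j\cup V_l$. Summing over $i$, we find a pair with $\mu(V_j\cap V_l)\ge\varepsilon/12$. Let $B$ be the union of the heavy $\{j,l\}$-planes. The first bound of Lemma 2.2 gives
$$\varepsilon/12\le\langle\Pi_{jl}1_{V_j},\Pi_{jl}1_{V_l}\rangle+\lambda\varepsilon\le\mu(B)+\varepsilon/50+\lambda\varepsilon.$$
Hence $\mu(B)\ge\varepsilon/20$.

Since the process has stopped, $V_i$ has density more than $1/(100c)$ in each plane of $B$. The second bound of Lemma 2.2 gives
$$\frac{\mu(B)}{100c}\le\mu(B\cap V_i)\le\mu(B)\varepsilon+O(\lambda)\sqrt{\mu(B)\varepsilon}\le\mu(B)\big(2c\eta+O(\lambda)\big).$$
This is a contradiction for small $\eta$ and large $q$. ∎

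### 2.3 Many Codewords

For $\xi\in K^*$, let $\tau(\xi)=\mathrm{diag}(\xi,\xi^{-1},1)$. A function $\varphi:\mathrm{SL}_3(K)\to K$ has *weight* $w\in\mathbb Z/(|K|-1)$ if $\varphi(y\tau(\xi))=\xi^w\varphi(y)$ for all $y$ and $\xi$. For any $\varphi$, define
$$\varphi^{[w]}(y)=\sum_{\xi\in K^*}\xi^{-w}\varphi(y\tau(\xi)).$$
Since $|K^*|$ is odd, this linear map fixes functions of weight $w$ and annihilates functions of any other weight.

**Lemma 2.6.** *For every $n$ there are $\ell=O(\log n)$, pairwise disjoint sets of weights $\Omega_1,\dots,\Omega_n$, and weights $w_v\in\Omega_v$ with the following property. For all $v\in[n]$ and $i\in[4]$, we can compute in polynomial time a function $e_{v,i}:\mathrm{SL}_3(K)\to\mathbb F$ such that:*

*(a) the function $x\mapsto e_{v,i}(x_i)$ belongs to $\mathcal C_1$;*

*(b) $e_{v,i}$ is a sum of functions with weights in $\Omega_v$, and $e_{v,i}^{[w_v]}\not\equiv0$.*

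*Proof.* Fix $i$. Let $(a_1,a_2,a_3)$ be the first column of $y\in\mathrm{SL}_3(K)$. For $J\subseteq\{0,\dots,m-1\}$, let $w(J)=\sum_{j\in J}q^j$. For $|J|=3\ell$, define
$$\Delta_J(y)=\det\Big[(\theta_i^{\,t}a_r)^{q^j}\Big].$$
The rows are indexed by $(r,t)\in[3]\times\{0,\dots,\ell-1\}$, and the columns by $j\in J$.

*Degree.* The maps $a\mapsto a^{q^j}$ are $\mathbb F$-linear. Multiplication by $u_1(z)$ replaces $a_1$ by $a_1+za_2$. It adds $z$ times row $(2,t)$ to row $(1,t)$, and leaves $\Delta_J$ unchanged. The case of $u_2(z)$ is the same.

Multiplication by $u_3(z)$ replaces $a_3$ by $a_3+z\theta_ia_1$. For $t<\ell-1$, this adds $z$ times row $(1,t+1)$ to row $(3,t)$. So only the change in row $(3,\ell-1)$ affects the determinant, which is therefore affine in $z$.

*Weight.* Right multiplication by $\tau(\xi)$ multiplies column $j$ of the matrix by $\xi^{q^j}$. Hence $\Delta_J$ has weight $w(J)$. These weights are distinct modulo $q^m-1$.

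*Nonvanishing.* Laplace expansion writes $\Delta_J$ as a sum over the ordered partitions of $J$ into sets $J_1,J_2,J_3$ of size $\ell$. The term of a partition is the monomial $a_1^{w(J_1)}a_2^{w(J_2)}a_3^{w(J_3)}$ times three Vandermonde determinants in the conjugates $\theta_i^{q^j}$. The conjugates are distinct, so the coefficient is nonzero.

These monomials are distinct, and their exponents lie between $1$ and $|K|-1$. So the polynomial is nonzero at some nonzero vector of $K^3$. Every such vector is the first column of a matrix in $\mathrm{SL}_3(K)$.

*Traces.* Since $\gcd(3\ell,m)=1$, each $J$ has $m$ distinct cyclic shifts. Choose $\ell=O(\log n)$ with $\binom{m}{3\ell}/m\ge n$, and sets $J^{(1)},\dots,J^{(n)}$ from different shift classes. Let $\Omega_v$ consist of the weights of the shifts of $J^{(v)}$, and let $w_v=w(J^{(v)})$. Define
$$e_{v,i}=\mathrm{Tr}_{K/\mathbb F}\,\Delta_{J^{(v)}}=\sum_{j=0}^{m-1}\Delta_{J^{(v)}+j},$$
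where shifts are taken modulo $m$. The trace is $\mathbb F$-linear, which gives (a). The sum gives (b). ∎

We write $e_v(x_i)$ for $e_{v,i}(x_i)$. Note that $|X|\le q^{32m}$ is polynomial in $n$.

## 3 A Verifier for 3-Coloring

Let $H$ be a graph on $[n]$, and take $\ell$ from Lemma 2.6. Let $Y$ be the set of $\{1,2\}$-planes. A *table* is a map $\pi:Y\to\mathbb F^{24}$, which we also view as a function on $X$.

**Lemma 3.1.** *There is an absolute constant $\gamma>0$ such that, for every sufficiently large fixed $q$, we can construct in polynomial time a verifier with polynomially many equally likely outcomes. An outcome specifies positions $y_1,\dots,y_{11}\in Y$, each uniformly distributed, and polynomial maps $\phi_1,\dots,\phi_{11}:\mathbb F^{24}\to\mathbb F^{41}$ of degree at most $2$. It accepts $\pi$ if $\sum_j\phi_j(\pi(y_j))=0$. Moreover:*

*(a) If $H$ is 3-colorable, some table with all coordinates in $\mathcal C_4$ is always accepted.*

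*(b) Otherwise, every table is rejected with probability at least $\gamma$.*

*Proof.* For colors $b,b'\in[3]$, define a set of forbidden pairs $P_{bb'}\subseteq[n]^2$. If $b=b'$, it consists of the adjacent pairs of $H$. If $b\ne b'$, it consists of all pairs $(v,v)$. Put
$$A_{bb'}(x)=\sum_{(v,v')\in P_{bb'}}e_v(x_3)e_{v'}(x_4),$$
so that $A_{bb'}\in\mathcal C_2$. Let $\omega$ generate $K^*$, and set
$$\sigma=(\tau(\omega),I,\tau(\omega)^{-1},I),\qquad\sigma'=(I,\tau(\omega),I,\tau(\omega)^{-1}).$$

Name the 24 coordinates of the table $F_b$, $G_b$, $Q_{bb'}$ and $Q'_{bb'}$. The verifier picks a uniform $x\in X$, uniform $g,g'\in X$ subject to $g_1=g'_2=I$, and six distinct uniform points on the 3-line through $x$. It checks the following for all $b,b'$.

1. On the six points, each coordinate agrees with a polynomial of degree at most $4$.
2. $F_b(x)=F_b(xg)$ and $G_b(x)=G_b(xg')$.
3. $\sum_bF_b(x)=\sum_ve_v(x_1)$ and $\sum_bG_b(x)=\sum_ve_v(x_2)$.
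4. $F_b(x)G_{b'}(x)A_{bb'}(x)=Q_{bb'}(x)+Q_{bb'}(x\sigma)+Q'_{bb'}(x)+Q'_{bb'}(x\sigma')$.

These are $24+6+2+9=41$ equations on $11$ positions, and they have the stated form.

(a) Given a proper coloring, let $F_b(x)$ and $G_b(x)$ be the sums of $e_v(x_1)$ and of $e_v(x_2)$, respectively, over the vertices of color $b$. Checks 2 and 3 hold. The left side of check 4 is a sum of terms
$$\varphi(x)=e_u(x_1)e_{u'}(x_2)e_v(x_3)e_{v'}(x_4),$$
each in $\mathcal C_4$. Since the coloring is proper, $(u,u')\ne(v,v')$ in every term.

Suppose $u\neq v$, and let $L=|K^*|$. As $\Omega_u\cap\Omega_v=\emptyset$, we have $\sum_{j=0}^{L-1}\varphi(x\sigma^j)=0$. Let $Q(x)$ be the sum of $\varphi(x\sigma^j)$ over the odd $j$ between $1$ and $L-2$. Then $Q\in\mathcal C_4$ and, in characteristic $2$,
$$Q(x)+Q(x\sigma)=\sum_{j=1}^{L-1}\varphi(x\sigma^j)=\varphi(x).$$
If $u=v$, then $u'\ne v'$, and we use $\sigma'$ in the same way. Summing over the terms gives $Q_{bb'}$ and $Q'_{bb'}$. All coordinates are in $\mathcal C_4$, so check 1 holds as well.

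(b) Suppose a table is rejected with probability less than $\gamma$. In check 1, five points determine a polynomial and the sixth tests it. So each coordinate is within $\gamma$ of a 3-good function, and by Lemma 2.4 it is within $O(\gamma)$ of $\mathcal C_4$.

Replace each coordinate by a nearest member of $\mathcal C_4$. The positions are uniform, so the new table is rejected with probability $O(\gamma)$. We choose $\gamma$ so that this is less than $1/4$.

In checks 3 and 4, the difference between the two sides belongs to $\mathcal C_{10}$. By Lemma 2.3, these checks hold for every $x$.

The elements $g$ with $g_1=I$ that fix $F_b$ form a subgroup. If it were proper, at least half of the choices of $g$ would lie outside it, and check 2 would fail with probability at least $1/4$ by Lemma 2.3. So $F_b$ depends only on $x_1$. Likewise, $G_b$ depends only on $x_2$.

Define the lists
$$\Lambda(v)=\{b:F_b^{[w_v]}\not\equiv0\},\qquad\Lambda'(v)=\{b:G_b^{[w_v]}\not\equiv0\}.$$
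They are nonempty by check 3 and Lemma 2.6(b).

Sum check 4 over the points $x\sigma^j\sigma'^{\,j'}$ with $0\le j,j'<|K^*|$. The right side cancels, leaving
$$\sum_{\xi,\xi'\in K^*}F_b(x_1\tau(\xi))\,G_{b'}(x_2\tau(\xi'))\,A_{bb'}\big(x_3\tau(\xi)^{-1},x_4\tau(\xi')^{-1}\big)=0.$$
For $(v,v')\in P_{bb'}$, take the component of weight $w_v$ in $x_3$ and of weight $w_{v'}$ in $x_4$. This gives, for all $x$,
$$F_b^{[w_v]}(x_1)\;G_{b'}^{[w_{v'}]}(x_2)\;e_v^{[w_v]}(x_3)\;e_{v'}^{[w_{v'}]}(x_4)=0.$$
The four variables are independent, and the last two factors are not identically zero. Hence $b\notin\Lambda(v)$ or $b'\notin\Lambda'(v')$.

The pairs with $b\ne b'$ show that $\Lambda(v)=\Lambda'(v)$ consists of a single color. The pairs with $b=b'$ show that this coloring is proper. ∎

## 4 A Reduction from 3-Coloring to D$k$SH

In this section a hyperedge is a tuple of vertices. For a multiset $\mathcal E$ of hyperedges, $\mathrm{val}(S)$ is the fraction of $\mathcal E$ with all entries in $S$.

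**Theorem 4.1.** *There are constants $r\in\mathbb N$, $\kappa>0$ and a rational $\beta\in(0,1/2)$ with the following property. From a graph $H$ we can compute in polynomial time a set $U$ of even size, a multiset $\mathcal E$ of $r$-tuples over $U$, and a sub-multiset $\mathcal E'$ containing at least half of $\mathcal E$. Each entry of a random member of $\mathcal E$ is uniform in $U$. Moreover:*

*(a) If $H$ is 3-colorable, there is a distribution over sets $S\subseteq U$ with $\mu(S)=1/2$ and $\mathrm{val}(S)=\beta$, under which every member of $\mathcal E'$ lies inside $S$ with probability at least $\beta/2$.*

*(b) Otherwise, every $S\subseteq U$ satisfies $\mathrm{val}(S)\le\frac{\beta}{32}\exp\big(\kappa(\mu(S)-\tfrac12)\big)$.*

### 4.1 The Construction

Let $W=\mathbb F^{24}\times\mathbb F^N$. We call the second factor the *pad*; its length $N$ is a constant that is chosen last. View $W$ as a vector space over $\mathbb F_2$, and let $\mathcal Q$ be the space of functions $W\to\mathbb F_2$ of degree at most $2$. For $w\in W$, let $\mathrm{ev}(w)\in\mathcal Q^*$ be the functional $h\mapsto h(w)$.

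The vertex set is $U=Y\times\mathcal Q$. An honest table $\pi$ and a pad $\rho\in\mathbb F^N$ will give the set
$$S_\rho=\{(y,h):h(\pi(y),\rho)=0\},$$
which has density $1/2$.

For each polynomial map $p:\mathbb F\to W$ of degree at most $4$, consider the word $(\mathrm{ev}(p(z)))_{z\in\mathbb F}$. Let $\mathcal L$ be the $\mathbb F_2$-span of these words. For integers $0\le a\le e/2$, let
$$M_a=\mathrm{span}_{\mathbb F}\{z^{i+j2^a}:0\le i,j\le4\}.$$
We say that 25 elements of $\mathbb F$ are *determining* if no nonzero polynomial in any $M_a$ vanishes on all of them. A tuple in $\mathbb F^{100}$ is *generic* if every 25 of its entries are determining.

**Lemma 4.2.** *A uniform tuple is generic with probability $1-o(1)$. A nonzero word of $\mathcal L$ vanishes on at most an $8\lambda$ fraction of $\mathbb F$, and cannot vanish on 25 determining elements.*

*Proof.* The space $M_a$ has dimension at most $25$, and its members have degree at most $8\sqrt q$. Choose points one at a time. As long as the subspace vanishing on the chosen points is nonzero, the next point lowers its dimension with probability at least $1-8\lambda$. By a union bound, a tuple fails to be generic with probability $O(\lambda\log q)$.

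Every $h\in\mathcal Q$ is an $\mathbb F$-linear combination of the monomials $1$, $w_i^{2^a}$ and $w_i^{2^a}w_j^{2^b}$. Conversely, $\mathrm{Tr}_{\mathbb F/\mathbb F_2}(\alpha\psi)\in\mathcal Q$ for every such monomial $\psi$ and every $\alpha\in\mathbb F$. So a word $\sum_p\mathrm{ev}(p(\cdot))$ vanishes at $z$ exactly when $\sum_p\psi(p(z))=0$ for all these monomials.

Squaring is a field automorphism, so it suffices to take $\psi$ among $1$, $w_i$ and $w_iw_j^{2^a}$ with $a\le e/2$. For each of these, $\sum_p\psi(p(z))$ belongs to some $M_a$. Both assertions about words follow. ∎

We define three distributions on hyperedges, which we call *tests*. All random choices are uniform, and "affine" and "linear" refer to $\mathbb F_2$.

**Test 1.** Choose $x\in X$ and a generic tuple $(z_1,\dots,z_{100})$. Let $y_i\in Y$ be the plane containing $u_3(z_i)x$. Choose $h_1,\dots,h_{100}\in\mathcal Q$ subject to $\sum_ic(z_i)(h_i)=0$ for all $c\in\mathcal L$. Output the vertices $(y_i,h_i)$.

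**Test 2.** Choose $y\in Y$, $h\in\mathcal Q$ and affine functions $a,a':W\to\mathbb F_2$. Output $(y,h)$ and $(y,h+aa')$.

**Test 3.** Choose an outcome $(y_j,\phi_j)_{j\le11}$ of the verifier, and a linear map $t:\mathbb F^{41}\to\mathbb F_2$. Choose $h_1,\dots,h_{11}\in\mathcal Q$, and affine functions $a_1,\dots,a_{11}$ of the pad subject to $\sum_ja_j=0$. For each $j$, output $(y_j,h_j)$ and $(y_j,h_j+t\circ\phi_j+a_j)$.

Each output vertex is uniform in $U$. For Test 1, this holds because no nonzero word of $\mathcal L$ vanishes at 99 of the $z_i$.

Let $\mathrm{val}_i(S)$ be the probability that the output of Test $i$ lies inside $S$. Put
$$\beta_1=2^{-99},\qquad\beta_2=3/8,\qquad\beta_3=2^{-21}.$$
We will see that these are the values of the honest sets. A member of $\mathcal E$ is the concatenation of a constant number of independent runs of the tests.

### 4.2 Analysis

Fix $S\subseteq U$ and write $\mu=\mu(S)$. Let $f_y:\mathcal Q\to\{0,1\}$ indicate $\{h:(y,h)\in S\}$. For $\chi\in\mathcal Q^*$, let $\hat f_y(\chi)=\mathbb E_h f_y(h)(-1)^{\chi(h)}$. Define
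$$b=\mathbb E_y\max_{\chi\ne0}|\hat f_y(\chi)|.$$
Note that $b\le\min(\mu,1-\mu)$.

**Lemma 4.3.** $\mathrm{val}_1(S)\le\mu^{100}+\mu(1-\mu)b^{98}+o(1)$.

*Proof.* Fix $x$, and write $f_z$ for $f_y$, where $y$ contains $u_3(z)x$. Let $\mu_x$ and $b_x$ be the averages over $z$ of $\hat f_z(0)$ and of $\max_{\chi\neq0}|\hat f_z(\chi)|$, respectively.

Restriction to a generic tuple is injective on $\mathcal L$. So, by Fourier expansion, the probability of success given the tuple is
$$\sum_{c\in\mathcal L}\ \prod_{i=1}^{100}\hat f_{z_i}(c(z_i)).\tag{1}$$
At a cost of $o(1)$, we take the $z_i$ to be independent and replace (1) by $0$ on non-generic tuples.

Fix a small $\varepsilon>0$, and let $B_z=\{\chi:|\hat f_z(\chi)|\ge\varepsilon\}$. By Parseval's identity, $|B_z|\le\varepsilon^{-2}$. Let $\mathcal L_0$ consist of the zero word and of the words $c$ with $c(z)\in B_z$ for at least an $\varepsilon^{51}$ fraction of $z$.

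For any $k$ words of the latter kind, inclusion–exclusion and Lemma 4.2 give $k\varepsilon^{51}-8\lambda k^2\le\varepsilon^{-2}$. For large $q$, this fails at $k=\lceil2\varepsilon^{-53}\rceil$. So $|\mathcal L_0|$ is bounded in terms of $\varepsilon$ alone. We split (1) into three parts.

*Words outside $\mathcal L_0$ with $c(z_i)\notin B_{z_i}$ for some $i$.* Fix $i$, and two disjoint sets $J,J'$ of 25 indices that avoid $i$. A word is determined by its values on $J$. Parseval's identity therefore gives $\sum_c\prod_{j\in J}\hat f_{z_j}(c(z_j))^2\le1$, and the same holds for $J'$. By Cauchy–Schwarz, these words contribute at most $\varepsilon$ for each $i$, and at most $100\varepsilon$ in total.

*The other words outside $\mathcal L_0$.* Given determining $z_1,\dots,z_{25}$, there are at most $\varepsilon^{-50}$ candidates. Each satisfies $c(z_{26})\in B_{z_{26}}$ with probability less than $\varepsilon^{51}$. The expected contribution is at most $\varepsilon$.

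*Words in $\mathcal L_0$.* Put $\alpha_c=\mathbb E_z\hat f_z(c(z))$. Since $|\mathcal L_0|$ is bounded, the expected contribution is $\sum_{c\in\mathcal L_0}\alpha_c^{100}+o(1)$.

The functions $(z,h)\mapsto(-1)^{c(z)(h)}$ are unit vectors with pairwise inner products in $[0,8\lambda]$. Their inner products with $(z,h)\mapsto f_z(h)$ are the numbers $\alpha_c$. Hence $\sum_{c\in\mathcal L_0}\alpha_c^2\le\mu_x+o(1)$. Also, $\alpha_0=\mu_x$, and $|\alpha_c|\le b_x+8\lambda$ for $c\ne0$. So these words contribute at most
$$\mu_x^{100}+\mu_x(1-\mu_x)b_x^{98}+o(1).$$

Finally, $\mu_x$ and $b_x$ are obtained by applying $\Pi_3$ to bounded functions that are constant on $\{1,2\}$-planes. By Lemma 2.2, $\mathbb E_x|\mu_x-\mu|$ and $\mathbb E_x|b_x-b|$ are $O(\lambda)$. Averaging over $x$ proves the lemma, since $\varepsilon$ was arbitrary. ∎

Thus a set of density $1/2$ can match the honest value of Test 1 only if $b$ is close to $1/2$. The other two tests handle this case.

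**Lemma 4.4.** *There are absolute constants $n_2\in\mathbb N$ and $\eta>0$ such that, if $H$ is not 3-colorable and $b\ge1/2-\eta$, then*
$$\mathrm{val}_2(S)^{n_2}\,\mathrm{val}_3(S)\le(1-\gamma/8)\,\beta_2^{n_2}\beta_3.$$

*Proof.* Let $\chi_y\ne0$ maximize $|\hat f_y(\chi)|$. Then $f_y$ is at distance $1/2-|\hat f_y(\chi_y)|$ from the indicator of one of the two level sets of $\chi_y$. These level sets form a set $S'\subseteq U$ at distance $1/2-b\le\eta$ from $S$. We first bound the values of $S'$.

For fixed $g\in\mathcal Q$ and uniform $h$, the set $S'$ contains both $(y,h)$ and $(y,h+g)$ with probability $1/2$ if $\chi_y(g)=0$. Otherwise it never does.

Products of two affine functions span $\mathcal Q$. So the symmetric bilinear form $(a,a')\mapsto\chi_y(aa')$ has some rank $k\ge1$. It vanishes with probability $1/2+2^{-k-1}$.

If $k=1$, the form equals $\psi(a)\psi(a')$ for a nonzero linear functional $\psi$. The identity $a\cdot a=a\cdot1$ forces $\psi(1)=1$. Then $\psi$ is evaluation at a point, and so $\chi_y=\mathrm{ev}(\pi(y),\rho_y)$ for some $(\pi(y),\rho_y)\in W$. Call such a $y$ *valid*, and let $\zeta$ be the fraction of invalid $y$. We get
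$$\mathrm{val}_2(S')\le\tfrac38(1-\zeta)+\tfrac5{16}\zeta=\beta_2(1-\zeta/6).$$

Extend $\pi$ arbitrarily to a table. Consider an outcome of the verifier whose positions are all valid. Test 3 succeeds with probability
$$2^{-11}\Pr\big[a_j(\rho_{y_j})=t(\phi_j(\pi(y_j)))\text{ for all }j\big].$$
If the pads $\rho_{y_j}$ are all equal, the vector $(a_j(\rho_{y_j}))_j$ is uniform among the vectors with sum zero. Otherwise it is uniform in $\mathbb F_2^{11}$. So the success probability is at most $\beta_3$, and it is at most $\beta_3/2$ if the outcome rejects $\pi$. By Lemma 3.1(b),
$$\mathrm{val}_3(S')\le\beta_3(1-\gamma/2)+11\zeta.$$

Let $\zeta_0=\beta_3\gamma/44$, and choose $n_2$ with $(1-\zeta_0/6)^{n_2}\le\beta_3/2$. Both when $\zeta\le\zeta_0$ and when $\zeta>\zeta_0$, we obtain
$$\mathrm{val}_2(S')^{n_2}\,\mathrm{val}_3(S')\le(1-\gamma/4)\,\beta_2^{n_2}\beta_3.$$
The combined test outputs $2n_2+22$ uniform vertices. Passing from $S'$ to $S$ therefore adds at most $(2n_2+22)\eta$. A sufficiently small $\eta$ completes the proof. ∎

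**Proof of Theorem 4.1:** We begin with (b). On the compact region $0\le b\le\min(\mu,1-\mu)$, consider
$$\Psi(\mu,b)=\frac{\mu^{100}+\mu(1-\mu)b^{98}}{\beta_1\exp(99(2\mu-1))}\le\big(2\mu\exp(1-2\mu)\big)^{99}\le1.$$
We have $\Psi=1$ only at $\mu=b=1/2$. So there is an absolute constant $n_1\geq1$ such that $\Psi^{n_1}\le\beta_2^{n_2}\beta_3/2$ whenever $b\le1/2-\eta$.

Let $\beta_0=\beta_1^{n_1}\beta_2^{n_2}\beta_3$. We apply Lemma 4.3, together with Lemma 4.4 when $b\ge1/2-\eta$. For sufficiently large $q$, this gives
$$\mathrm{val}_1(S)^{n_1}\,\mathrm{val}_2(S)^{n_2}\,\mathrm{val}_3(S)\le(1-\gamma/16)\,\beta_0\exp(99n_1(2\mu-1))$$
for all $S$ and all $N$. The $o(1)$ error is absorbed because the right side is bounded below by an absolute constant. Fix such a $q$.

Choose $n_0$ with $(1-\gamma/16)^{n_0}\le1/32$. Let $\mathcal E$ list the outcomes of $n_0n_1$ runs of Test 1, $n_0n_2$ runs of Test 2, and $n_0$ runs of Test 3. There are polynomially many outcomes, and they are equally likely. Part (b) holds with $\beta=\beta_0^{n_0}$ and $\kappa=198n_0n_1$.

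For (a), condition on all the positions $y$, the tuples $(z_i)$, and the outcomes of the verifier. A *view* assigns a value in $\mathbb F^{24}$ to each position in each run. It is *admissible* if two conditions hold:

- in each run of Test 1, the values lie on a polynomial map of degree at most $4$;
- in each run of Test 3, the verifier accepts them.

There are at most $q^{24r}$ views, where $r$ is the length of a hyperedge. For an admissible view and a pad $\rho$, let $Z_\rho$ be the event that every output function vanishes at the pair (value of its position, $\rho$).

**Claim 4.5.** *The events $Z_\rho$ have probability $\beta$ and are pairwise independent.*

*Proof.* It suffices to consider a single run and two pads $\rho\ne\rho'$. A uniform affine or quadratic function takes independent uniform values at two distinct points. This gives independence in Tests 2 and 3, with probabilities $\frac12\cdot\frac34=\beta_2$ and $2^{-11}\cdot2^{-10}=\beta_3$.

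In Test 1, the view and the two pads give words $c,c'\in\mathcal L$. For each $i$, the functionals $c(z_i)$ and $c'(z_i)$ are linearly independent. The linear relations among the 200 bits $c(z_i)(h_i)$ and $c'(z_i)(h_i)$ correspond to the coefficient pairs $(s_i,s_i')\in\mathbb F_2^2$ for which $(s_ic(z_i)+s_i'c'(z_i))_i$ extends to a word of $\mathcal L$.

Some pair $(s,s')$ occurs at least 25 times. By Lemma 4.2, the word is then $sc+s'c'$, so all the pairs are equal. Hence the only constraints are that each of the two groups of 100 bits has sum zero. The groups are independent, and each vanishes with probability $\beta_1$. ∎

Let $\mathcal E'$ consist of the outcomes in which, for every admissible view, $Z_\rho$ holds for at least a $\beta/2$ fraction of the pads. Membership can be checked by enumeration, without knowing a coloring. By Chebyshev's inequality and a union bound, the fraction of $\mathcal E$ outside $\mathcal E'$ is at most $4q^{24r}/(\beta q^N)$. Since $q$, $r$ and $\beta$ do not depend on $N$, we can fix $N$ so that this is at most $1/2$.

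If $H$ is 3-colorable, the table of Lemma 3.1(a) always induces an admissible view. Thus $\mathrm{val}(S_\rho)=\beta$ for every $\rho$, and a uniform pad gives the distribution in (a). ∎

## 5 Hardness of CPO and Rule Caching

We use the standard fact that, for every $\lambda_0>0$, one can construct in polynomial time a regular multigraph of constant degree, on any given number of vertices, whose nontrivial normalized eigenvalues are at most $\lambda_0$ in absolute value (see [11]). For vertex sets $B_1,\dots,B_T$, a random walk $(v_1,\dots,v_T)$ in this graph satisfies
$$\Pr[v_i\in B_i\text{ for all }i]\le\prod_{i=1}^T(\mu(B_i)+\lambda_0).\tag{2}$$
Indeed, the $B_i\times B_{i+1}$ block of the walk matrix has norm at most
$$\sqrt{\mu(B_i)\mu(B_{i+1})}+\lambda_0\le\sqrt{(\mu(B_i)+\lambda_0)(\mu(B_{i+1})+\lambda_0)},$$
and the two ends of the walk contribute $\sqrt{\mu(B_1)\mu(B_T)}$.

**Proof of Theorem 1.2:** Apply Theorem 4.1, where we may assume that $H$ is large. Build an expander on $\mathcal E'$ with $\lambda_0\le(\beta/16)\exp(-\kappa/2)$. Let $T=\lceil2C\log_2(|U|+|\mathcal E|)\rceil$.

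The new hypergraph has vertex set $U\times[T]$ and capacity $k_0=T|U|/2$. Each walk $(v_1,\dots,v_T)$ gives a hyperedge, namely the union over $i$ of the copy of $v_i$ in $U\times\{i\}$. Let $M=2^{O(T)}$ be the number of walks. Multiplicities serve as weights.

Suppose $H$ is 3-colorable. In each copy of $U$, draw an independent set from the distribution of Theorem 4.1(a). The union has $k_0$ vertices, and contains any given hyperedge with probability at least $(\beta/2)^T$. This has two consequences:

- some set of $k_0$ vertices contains at least $(\beta/2)^TM$ hyperedges;
- by repeated sampling, some $\lceil(2/\beta)^T\ln(2M)\rceil$ such sets cover all the hyperedges.

Suppose $H$ is not 3-colorable. Consider a set of at most $k_0$ vertices, with density $\mu_i$ in the $i$-th copy of $U$. In that copy it contains at most a $(\beta/16)\exp(\kappa(\mu_i-\frac12))$ fraction of $\mathcal E'$. By (2), the fraction of hyperedges inside the set is at most
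$$\prod_{i=1}^T\frac\beta8\exp\big(\kappa(\mu_i-\tfrac12)\big)\le(\beta/8)^T.$$
In particular, a cover needs at least $(8/\beta)^T$ sets.

In both problems the gap is at least $4^T/O(T)\ge2^T\ge(T|U|)^C$. Since $|\mathcal E|=|U|^{O(1)}$, the number of hyperedges is $(T|U|)^{O(C)}$. ∎

**Proof of Theorem 1.1:** Take the hypergraph above with $C=1$, and duplicate its vertices as in [4]. Each vertex becomes $M+1$ sources of profit $0$. Each of the $M$ hyperedges becomes a sink of profit $1$, with an incoming edge from every copy of each of its vertices. All sizes are $1$, and $k=k_0(M+1)+M$.

A set of $k_0$ vertices of the hypergraph gives a closed set of size at most $k$. It consists of their copies and of the sinks of the hyperedges they contain.

Conversely, a closed set of size at most $k$ contains all the copies of at most $k_0$ vertices. Each of its sinks is a hyperedge inside those vertices.

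So the optimum of RCP equals that of D$k$SH. The optimum of CPO is at least that of the covering variant. It exceeds it by at most $2$, because two more sets cover all the sources. Both gaps are thus at least $4^T/O(T)\ge2^T$, while $|V|=2^{O(T)}$. ∎

## 6 Open problems

The exponent in Theorem 1.1 is a small constant. Is the factor $|V|^{1-\varepsilon}$ NP-hard for RCP and CPO? Our approach would seem to need a version of Lemma 2.4 for functions that agree only slightly with low-degree polynomials on lines.

Theorem 1.2 uses hyperedges of logarithmic size. It does not settle the covering variant on graphs, which is also raised in [4]. We also leave open whether densest $k$-subgraph is NP-hard to approximate within every constant.

## A Hardness of Three Graph Problems

**Proof of Theorem 1.3:** Take $(U,\mathcal E)$ from Theorem 4.1, and fix $\eta\in(0,1/4)$ with $\exp(\kappa\eta)\le16$. In the *yes* case, some set of density $1/2$ has value $\beta$. In the *no* case,
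$$\mu(S)\le\tfrac12+\eta\quad\Longrightarrow\quad\mathrm{val}(S)\le\beta/2.\tag{3}$$

**Balanced biclique:** The goal is the largest $t$ such that a given bipartite graph contains $K_{t,t}$. Build expanders on $U$ and on $\mathcal E$ with a small constant $\lambda_0$, and let $T=\lceil\log_2(|U|+|\mathcal E|)\rceil$. The left nodes are the $T$-vertex walks on $U$, and the right nodes are those on $\mathcal E$. Two walks are adjacent if no vertex of the first occurs in a hyperedge of the second.

A set of density $a>6\lambda_0$ contains at least an $(a-2\lambda_0)^T$ fraction of the walks [1,10]. In the yes case, take the walks outside $S$ and the walks on hyperedges inside $S$. They form a biclique containing at least a $(1/2-2\lambda_0)^T$ fraction of the left nodes and a $(\beta-2\lambda_0)^T$ fraction of the right nodes. Let $t_1$ and $t_2$ be these two guaranteed numbers of nodes, rounded up.

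In the no case, consider any biclique. By (3), either its left walks stay in a set of density less than $1/2-\eta$, or its right walks stay in a set of density at most $\beta/2$. By (2), for small $\lambda_0$ there is a constant $c>1$ such that the biclique has at most $t_1/c^T$ left nodes or at most $t_2/c^T$ right nodes.

Replace each left node by $t_2$ copies and each right node by $t_1$ copies. The optimum is now at least $t_1t_2$ in the yes case, and at most $t_1t_2/c^T$ in the no case. The graph has $2^{O(T)}$ nodes, so the gap is polynomial.

**An incidence bound:** For the other two problems, we first allow edge weights. Each $u\in U$ and each $v\in\mathcal E$ becomes a cluster of nodes, where clusters of the same kind have the same size.

For a set of nodes, let $f(u)$ and $g(v)$ be the fractions it takes from these clusters, and let $\mu$ and $\nu$ be the means of $f$ and $g$. Put $J=\mathbb E[f(u)g(v)]$, where $v$ is a random hyperedge and $u$ is a random entry of $v$.

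In the yes case, $(\mu,\nu,J)=(1/2,\beta,\beta)$ is attainable. In the no case,
$$\mu\le\tfrac12+\tfrac\eta2\quad\Longrightarrow\quad J\le\nu-\frac{\nu-\beta/2}{r}.\tag{4}$$
To see this, fix $g$. Then $J$ is linear and monotone in $f$, so we may replace $f$ by the indicator of a set $S$ of density at most $1/2+\eta$. Each hyperedge not inside $S$ loses at least one of its $r$ entries, and (3) applies.

Below, $\Lambda$ is a large constant, and $L$ is a polynomially bounded integer that makes all cluster sizes integral.

**Densest $k$-subgraph:** Give the $U$-clusters $2L$ nodes in total and the $\mathcal E$-clusters $L/\beta$ nodes in total. Let $k=2L$, so that $2\mu+\nu/\beta=2$. Between the two sides, add a uniformly weighted complete bipartite graph and the incidence edges. Scale them so that the induced weight is
$$\Lambda(2\mu)(\nu/\beta)+J=\Lambda-\Lambda(2\mu-1)^2+J.$$
In the yes case, the optimum is at least $\Lambda+\beta$.

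In the no case, a solution of weight at least $\Lambda$ has $\mu=1/2+O(\Lambda^{-1/2})$ and $\nu=\beta+O(\Lambda^{-1/2})$. By (4), its weight is at most $\Lambda+\beta-\beta/(4r)$.

**Minimum bisection:** The left half of the graph consists of the $U$-clusters, with $(2-2\beta)L$ nodes. The right half consists of the $\mathcal E$-clusters, with $L$ nodes, and a block $Z$ of $(1-2\beta)L$ nodes.

Consider a side of a bisection that takes a fraction $\zeta\ge1/2$ of $Z$. It takes a $1-\mu$ fraction of the right half, so
$$\nu+(1-2\beta)\zeta=(2-2\beta)(1-\mu).$$
Add a complete bipartite graph between the halves, a clique on $Z$, and the incidence edges. Scale them so that the cut has weight
$$\Lambda\big(\mu^2+(1-\mu)^2\big)+\Lambda\zeta(1-\zeta)+(\mu+\nu-2J).$$
The last term uses that each entry of a random hyperedge is uniform, and it is nonnegative.

In the yes case, taking $\zeta=1$ gives a cut of weight $\Lambda/2+1/2-\beta$. In the no case, a cut of weight at most $\Lambda/2+1$ has $(\mu,\zeta,\nu)$ within $O(\Lambda^{-1/2})$ of $(1/2,1,\beta)$. By (4), its weight is at least $\Lambda/2+1/2-\beta+\beta/(2r)$.

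**Removing the weights:** Both weighted problems have a constant relative gap. Let $n'$ be the number of nodes. For large $L$, all edge weights lie in $[0,1]$. Choose a prime $p$ between $n'^5$ and $2n'^5$, and replace each node by a copy of $\mathbb F_p^2$.

For an edge of weight $w$, fix a set $D\subseteq\mathbb F_p$ of size $\lfloor wp\rfloor$. Join $(a,b)$ in one copy to $(a',b')$ in the other if $aa'+b+b'\in D$. A Fourier transform in $b$ and $b'$ shows that all nontrivial singular values of this bipartite graph are at most $p^{3/2}$. So subsets of densities $\alpha$ and $\alpha'$ are joined by $p^4\big(w\alpha\alpha'+O(p^{-1/2})\big)$ edges.

After division by $p^4$, the formulas above hold up to an additive error of $O(n'^2p^{-1/2}+\Lambda/|Z|)$. This error tends to $0$ as the instance grows, so both gaps persist in unweighted graphs. ∎
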